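# A short proof of consistency for affine invariant Langevin dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear Gaussian inverse problems, Eigel, Gruhlke and Sommer proved that Affine Invariant Langevin Dynamics (ALDI) approximates the posterior in expected 2-Wasserstein distance, and deduced the same for their ensemble enrichment method LIDL. Their proof combines moment bounds with a bootstrap on the convergence rate. Later arguments replace the bootstrap by exit time estimates. We show that one Gronwall estimate for a quadratic error suffices. It rests on two elementary matrix inequalities and needs no moment bound for the interacting particles. The eigenvalue condition of the original theorem is not used, and four moments of the initial density are enough.

## 1 Introduction

Suppose a parameter $y\in\mathbb R^D$ is to be recovered from data
$$\Delta=Ay+\eta,\qquad \eta\sim\mathcal N(0,\Gamma),$$
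where $A$ is a matrix, the prior is $\mathcal N(y_{\rm pr},\Gamma_0)$, and $\Gamma,\Gamma_0$ are positive definite. Bayes' rule gives the posterior
$$\mu_*=\mathcal N(y^*,P^{-1}),\qquad P=A^\top\Gamma^{-1}A+\Gamma_0^{-1},\qquad y^*=P^{-1}\big(A^\top\Gamma^{-1}\Delta+\Gamma_0^{-1}y_{\rm pr}\big).\tag{1.1}$$

ALDI [9] samples from $\mu_*$ with $B$ Langevin particles that are preconditioned by their own empirical covariance. The consistency theorem of Eigel, Gruhlke and Sommer [5, Theorem 4.1] says that if the mean field limit is closer than $\delta$ to $\mu_*$ at time $T$, then a sufficiently large ensemble reaches accuracy $\delta$ by time $T$. The difficulty is that the drift is cubic in the particles and the noise involves a matrix square root. This note gives a short treatment of both.

### 1.1 Related work

The proof in [5] adapts the analysis by Ding and Li [3] of the Ensemble Kalman Sampler (EKS) [8]. Following Sznitman [13], the particles are compared with independent copies of the mean field process. High moments of the interacting system are bounded first, and the comparison rate is then improved iteratively to $B^{-1/2+\epsilon}$. Both papers assume a quantitative lower bound on covariance eigenvalues.

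Vaes [14] removed this condition and the bootstrap for the dynamics without the ALDI correction, and obtained the rate $B^{-1/2}$. Tan and Chen [12] carried his argument over to ALDI. This is the simplest earlier route to the theorem that we know. It stops both systems when an empirical moment becomes large, compares the stopped systems, estimates the probability of stopping, and controls that event by moment bounds uniform in $B$. It also covers non-quadratic potentials, which our proof does not. The time-uniform estimate in [12] requires a Gaussian initial law.

Several of our ingredients have earlier sources. The splitting into mean and fluctuations and the dissipative covariance term in Lemma A.1 already occur in [3]. There that term is used to absorb the noise, which causes the eigenvalue condition. Bounding the noise by the distance between the ensembles instead is an idea of [14]. We do so by rotating the Brownian motions according to the optimal coupling of Gaussians [11], a device used by Fournier and Guillin [7] for the Landau equation. Lemma A.2 combines a matrix form of Gelbrich's bound [10] with the van Hemmen–Ando inequality [15]. The mean field formulas in Section A.2 are known from [1, 2, 8]. We prove what we need of all these results.

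### 1.2 Contribution

- We prove [5, Theorem 4.1] by applying Itô's formula to one quadratic error. Its drift is bounded by a *constant* multiple of the error, plus a remainder that involves only independent particles. The bound holds for every configuration of the ensemble, however large or degenerate. Hence moment bounds for ALDI, bootstrapping and exit probabilities are all unnecessary.
- The argument needs no eigenvalue condition and no smoothness of the initial law. It gives the coupling rate $B^{-1/2}$ from four moments, whereas [14, Theorem 3] assumes at least six. All choices of the covariance square root are treated at once.

## 2 Methodology

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, which for matrices are the Frobenius ones. The distance $\mathcal W_2$ is taken with cost $|x-y|^2$. A constant factor in the cost does not affect any statement.

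**ALDI.** For $B\ge D+1$ particles, set
$$\bar y_t=\frac1B\sum_{i=1}^By_t^i,\qquad X_t=\frac1{\sqrt B}\big(y_t^1-\bar y_t,\dots,y_t^B-\bar y_t\big)\in\mathbb R^{D\times B},\qquad C_t=X_tX_t^\top .$$
With $\kappa=(D+1)/B$, the dynamics for the posterior (1.1) are
$$\mathrm dy_t^i=-C_tP(y_t^i-y^*)\,\mathrm dt+\kappa\,(y_t^i-\bar y_t)\,\mathrm dt+\sqrt2\,\sigma_t\,\mathrm dW_t^i,\qquad \sigma_t\sigma_t^\top=C_t.\tag{2.1}$$
Here the $W^i$ are independent Brownian motions in $\mathbb R^J$, $J\ge D$, and $\sigma_t\in\mathbb R^{D\times J}$ is progressively measurable. The usual choices are $\sigma_t=X_t$ and the symmetric root $\sigma_t=C_t^{1/2}$. Our estimates apply to any global solution; see [9] for well-posedness. The ensemble distribution is $\hat\mu_t^B=\frac1B\sum_i\delta_{y^i_t}$.

**Mean field equation.** The limiting Fokker–Planck equation is
$$\partial_t\pi=\nabla\cdot\big(K_t\,(P(y-y^*)\pi+\nabla\pi)\big),\qquad K_t=\operatorname{Cov}\pi(t),\qquad\pi(0)=\pi_0.\tag{2.2}$$
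It is understood in the weak sense, for probability measures whose second moments are locally bounded in time.

**LIDL.** The method of [5] starts with $b_0$ particles and adds $b_\ell$ particles at each of the times $t_1<\dots<t_L$. Between these times, and after $t_L$, it runs ALDI. The enrichment is called *consistent* if the enriched ensembles are i.i.d. samples from a $\mathcal C^2$ density with finite higher moments [5, Definition 4.2].

## 3 Theoretical foundations

For $M\ge1$, let $\mathcal P_M$ be the set of probability measures $\rho$ on $\mathbb R^D$ with
$$\int|y|^4\,\mathrm d\rho\le M,\qquad \operatorname{Cov}\rho\succeq M^{-1}I .$$
A measure with a density is not concentrated on a hyperplane. Thus every density with finite fourth moment belongs to some $\mathcal P_M$.

**Theorem 3.1 (B-T-consistency of ALDI).** *Let $\pi_0\in\mathcal P_M$, let $\pi$ solve (2.2), and let (2.1) start from i.i.d. samples of $\pi_0$. There are a constant $c$ and a sequence $\varepsilon_B\to0$, depending only on $D,P,y^*,M$, such that for all $t\ge0$ and $B\ge D+1$,*
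$$\mathbb E\,\mathcal W_2(\hat\mu_t^B,\mu_*)\le\mathcal W_2(\pi(t),\mu_*)+\varepsilon_B+\frac{c\,e^{ct}}{\sqrt B},\qquad\quad \mathcal W_2(\pi(t),\mu_*)\le c\,e^{-t}.\tag{3.1}$$
*In particular, if $\delta,T>0$ satisfy $\mathcal W_2(\pi(T),\mu_*)<\delta$, then*
$$\mathbb E\,\mathcal W_2(\hat\mu_T^B,\mu_*)\le\delta\qquad\text{for all sufficiently large }B.$$

*Proof.* See Appendix A. ∎

**Remark 3.1.** Theorem 4.1 of [5] asserts the last inequality for some time $T_\delta\le T$ and some $B$. It assumes that $\pi_0$ is a $\mathcal C^2$ density with bounded higher moments, and that
$$\lambda_{\min}(P)\big(\lambda_{\min}(C_t)^{1/2}+\lambda_{\min}(K_t)^{1/2}\big)^2\ge2\qquad\text{on }[0,T].$$
It therefore follows from Theorem 3.1 with $T_\delta=T$.

**Remark 3.2.** The term $\varepsilon_B$ is the error of i.i.d. sampling, for which [6] provides rates. The exponents displayed in [5, Remark 4.3], which are not part of that theorem, correspond to the *squared* distance in [6], and we do not claim them for $\mathcal W_2$ itself. Indeed, $\mu_*$ has a bounded density, so its distance from any $B$-point measure is at least of order $B^{-1/D}$.

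**Corollary 3.1 (B-T-consistency of LIDL).** *Given $M\ge1$ and $\delta>0$, there are $\tau>0$ and $B_\delta$ with the following property. If the last stage of a LIDL run starts from $b_0+\dots+b_L\ge B_\delta$ i.i.d. samples of a law in $\mathcal P_M$, then its ensemble distribution satisfies $\mathbb E\,\mathcal W_2(\hat\mu_{t_L+\tau},\mu_*)\le\delta$.*

*Proof.* Apply (3.1) to the last stage. Choose $\tau$ with $ce^{-\tau}\le\delta/2$, and then $B_\delta\ge D+1$ such that $\varepsilon_B+ce^{c\tau}B^{-1/2}\le\delta/2$ for $B\ge B_\delta$. ∎

The case $L=0$ gives [5, Corollary 4.1]. For a consistent enrichment one obtains [5, Corollary 4.2], whose proof fixes the density of the last batch before choosing the batch size threshold. Here that density may also vary with the batch sizes within $\mathcal P_M$.

## 4 Conclusion and outlook

For a Gaussian posterior, the cubic drift of ALDI has a favourable sign, and its noise can be coupled at a cost controlled by the distance between the ensembles. These two facts give consistency directly. The proof applies to the EKS after deleting the correction term. Its constant grows exponentially in time, and it would be interesting to know whether the same coupling gives time-uniform bounds for non-Gaussian initial laws.

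## References

[1] M. Burger, M. Erbar, F. Hoffmann, D. Matthes, A. Schlichting. Covariance-modulated optimal transport and gradient flows. arXiv:2302.07773.

[2] J. A. Carrillo, U. Vaes. Wasserstein stability estimates for covariance-preconditioned Fokker–Planck equations. *Nonlinearity* 34, 2021.

[3] Z. Ding, Q. Li. Ensemble Kalman sampler: mean-field limit and convergence analysis. *SIAM J. Math. Anal.* 53, 2021.

[4] R. M. Dudley. *Real Analysis and Probability*. Cambridge University Press, 2002.

[5] M. Eigel, R. Gruhlke, D. Sommer. Less interaction with forward models in Langevin dynamics. arXiv:2212.11528, version of December 2022.

[6] N. Fournier, A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields* 162, 2015.

[7] N. Fournier, A. Guillin. From a Kac-like particle system to the Landau equation for hard potentials and Maxwell molecules. arXiv:1510.01123.

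[8] A. Garbuno-Inigo, F. Hoffmann, W. Li, A. M. Stuart. Interacting Langevin diffusions: gradient structure and ensemble Kalman sampler. *SIAM J. Appl. Dyn. Syst.* 19, 2020.

[9] A. Garbuno-Inigo, N. Nüsken, S. Reich. Affine invariant interacting Langevin dynamics for Bayesian inference. *SIAM J. Appl. Dyn. Syst.* 19, 2020.

[10] M. Gelbrich. On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. *Math. Nachr.* 147, 1990.

[11] C. R. Givens, R. M. Shortt. A class of Wasserstein metrics for probability distributions. *Michigan Math. J.* 31, 1984.

[12] H. Y. Tan, Y. Chen. Affine invariant exponential convergence for covariance preconditioned mean-field Langevin. arXiv:2612.12191.

[13] A.-S. Sznitman. Topics in propagation of chaos. In *Lecture Notes in Math.* 1464, Springer, 1991.

[14] U. Vaes. Sharp propagation of chaos for the ensemble Langevin sampler. arXiv:2404.06456.

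[15] J. L. van Hemmen, T. Ando. An inequality for trace ideals. *Comm. Math. Phys.* 76, 1980.

[16] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

## Appendix A. Proof of Theorem 3.1

### A.1 Roadmap of the proof

We construct independent particles $z_t^1,\dots,z_t^B$ with law $\pi(t)$ and empirical measure $\hat\nu_t^B$. As in [3, 5], the error splits into
$$\mathbb E\,\mathcal W_2(\mu_*,\hat\mu^B_t)\le\underbrace{\mathcal W_2(\mu_*,\pi(t))}_{\rm(I)}+\underbrace{\mathbb E\,\mathcal W_2(\pi(t),\hat\nu_t^B)}_{\rm(II)}+\underbrace{\mathbb E\,\mathcal W_2(\hat\nu_t^B,\hat\mu_t^B)}_{\rm(III)}.$$
It suffices to show ${\rm(I)}\le ce^{-t}$, ${\rm(II)}\le\varepsilon_B$ and ${\rm(III)}\le ce^{ct}B^{-1/2}$. Throughout, $c$ denotes constants depending only on $D,P,y^*,M$.

The substitution $y\mapsto P^{1/2}(y-y^*)$, $\sigma_t\mapsto P^{1/2}\sigma_t$ preserves the form of (2.1) and (2.2). It changes the value of $M$, and it changes distances by at most a fixed factor. To prove the three bounds, we may therefore assume
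$$P=I,\qquad y^*=0.$$

### A.2 Bounding (I)

With $K_t$ regarded as given, (2.2) is the forward equation of the linear SDE
$$\mathrm dz_t=-K_tz_t\,\mathrm dt+\sqrt2\,K_t^{1/2}\,\mathrm d\beta_t,\qquad z_0\sim\pi_0,\tag{A.1}$$
where $\beta$ is a Brownian motion in $\mathbb R^D$. This forward equation has only one solution, since its Fourier transform is a first order linear equation that is solved along characteristics. Hence $z_t\sim\pi(t)$.

By (A.1), the mean $m_t$ and the covariance $K_t$ satisfy $\dot m_t=-K_tm_t$ and $\dot K_t=2K_t-2K_t^2$. Consequently,
$$K_t^{-1}=(1-e^{-2t})I+e^{-2t}K_0^{-1},\qquad \lambda I\preceq K_t\preceq\lambda^{-1}I,\qquad|m_t|\le|m_0|,\tag{A.2}$$
with $\lambda=1/M$.

The matrices $K_t$ commute, so $\frac{\mathrm d}{\mathrm dt}K_t^{-1/2}=K_t^{1/2}-K_t^{-1/2}$. Thus $u_t=K_t^{-1/2}z_t$ solves the Ornstein–Uhlenbeck equation $\mathrm du_t=-u_t\,\mathrm dt+\sqrt2\,\mathrm d\beta_t$. With $\xi\sim\mu_*=\mathcal N(0,I)$ independent of $z_0$, this gives
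$$z_t\overset{d}{=}e^{-t}K_t^{1/2}K_0^{-1/2}z_0+\big((1-e^{-2t})K_t\big)^{1/2}\xi .$$
By (A.2), the matrix in front of $\xi$ equals $(I-e^{-2t}K_tK_0^{-1})^{1/2}$, which is within $ce^{-2t}$ of $I$. Comparing the right-hand side with $\xi$ gives ${\rm(I)}\le ce^{-t}$. The same formula shows
$$\sup_{t\ge0}\mathbb E|z_t|^4\le c.\tag{A.3}$$

### A.3 Bounding (II)

This step is the law of large numbers. We use two textbook facts. Empirical measures of i.i.d. samples converge weakly almost surely [4, Theorem 11.4.1]. Convergence in $\mathcal W_2$ is equivalent to weak convergence together with convergence of second moments [16, Theorem 6.9].

Let $\rho^{(B)}$ be the empirical measure of $B$ i.i.d. samples from a law $\rho$ with finite second moment. By these facts and the strong law for $|y|^2$, we have $\mathcal W_2(\rho^{(B)},\rho)\to0$ almost surely. These variables are bounded in $L^2$, since $\mathbb E\,\mathcal W_2^2(\rho^{(B)},\rho)\le4\int|y|^2\,\mathrm d\rho$. Hence
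$$f_B(\rho):=\mathbb E\,\mathcal W_2(\rho^{(B)},\rho)\longrightarrow0.$$

To obtain uniformity in $t$ and $\pi_0$, sample pairs from an optimal coupling of $\rho$ and $\rho'$. This gives $|f_B(\rho)-f_B(\rho')|\le2\mathcal W_2(\rho,\rho')$. The laws obeying the moment bound (A.3) form a $\mathcal W_2$-compact set, by tightness and uniform integrability of $|y|^2$. The supremum $\varepsilon_B$ of $f_B$ over this set therefore tends to zero, and ${\rm(II)}\le\varepsilon_B$.

### A.4 Bounding (III)

Every $F\in\mathbb R^{D\times n}$ with $n\ge D$ has a polar decomposition $F=(FF^\top)^{1/2}O$, where $O\in\mathbb R^{D\times n}$ and $OO^\top=I$. We call $O$ a *polar factor* of $F$. It is unique when $F$ has full rank, and in general we fix a Borel measurable choice.

Let $O_t$ be the polar factor of $K_t^{1/2}\sigma_t$, and define
$$\mathrm dz_t^i=-K_tz_t^i\,\mathrm dt+\sqrt2\,K_t^{1/2}O_t\,\mathrm dW_t^i,\qquad z_0^i=y_0^i.\tag{A.4}$$
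The martingales $\beta^i_t=\int_0^tO_s\,\mathrm dW_s^i$ have covariations $[\beta^i,\beta^j]_t=\delta_{ij}tI$. By Lévy's characterization, they are independent Brownian motions, independent of the initial ensemble. So the $z^i$ are independent copies of the solution of (A.1), even though $O_t$ depends on all the ALDI particles.

Since $\mathcal W_2^2(\hat\nu_t^B,\hat\mu_t^B)\le\frac1B\sum_i|y_t^i-z_t^i|^2$, the next result and Jensen's inequality give the bound on (III).

**Theorem A.1.** *For all $t\ge0$ and $B\ge D+1$,*
$$\mathbb E\,\frac1B\sum_{i=1}^B|y_t^i-z_t^i|^2\le\frac{c\,e^{ct}}B .$$

The proof uses two deterministic lemmas. In both, $X,Z\in\mathbb R^{D\times B}$ are arbitrary, $C=XX^\top$, $S=ZZ^\top$, and $K\succeq\lambda I$ is symmetric.

**Lemma A.1 (Drift).** *For all $v,m\in\mathbb R^D$,*
$$-2\langle X-Z,\,CX-KZ\rangle-2\langle v-m,\,Cv-Km\rangle\le\tfrac12|S-K|^2+2|m|^2|v-m|^2 .$$

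**Lemma A.2 (Noise).** *If $\sigma\in\mathbb R^{D\times J}$ satisfies $\sigma\sigma^\top=C$ and $O$ is a polar factor of $K^{1/2}\sigma$, then*
$$|\sigma-K^{1/2}O|\le|X-Z|+\lambda^{-1/2}|S-K| .$$

*Proof of Theorem A.1.* Form $\bar z_t$ and $Z_t$ from the $z_t^i$ in the same way as $\bar y_t$ and $X_t$ from the $y_t^i$. Put $S_t=Z_tZ_t^\top$ and
$$V_t=|X_t-Z_t|^2+|\bar y_t-m_t|^2 .$$
We compare $\bar y_t$ with $m_t$ rather than $\bar z_t$ so that the coefficient $|m|^2$ in Lemma A.1 is deterministic. Time indices are omitted where possible.

Let $\bar W=\frac1B\sum_iW^i$. By (2.1) and (A.4),
$$\begin{aligned}
\mathrm d(X-Z)&=\big[-(CX-KZ)+\kappa X\big]\mathrm dt+\sqrt{2/B}\,(\sigma-K^{1/2}O)\,\mathrm d\big(W^1-\bar W,\dots,W^B-\bar W\big),\\
\mathrm d(\bar y-m)&=-(C\bar y-Km)\,\mathrm dt+\sqrt2\,\sigma\,\mathrm d\bar W .
\end{aligned}$$
The processes $W^i-\bar W$ and $\bar W$ have quadratic variations $(1-\frac1B)tI$ and $\frac1BtI$, and $|\sigma|=|X|$. By Itô's formula, the drift of $V$ is
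$$\begin{aligned}
&-2\langle X-Z,\,CX-KZ\rangle-2\langle\bar y-m,\,C\bar y-Km\rangle\\
&+2\big(1-\tfrac1B\big)|\sigma-K^{1/2}O|^2\\
&+2\kappa\langle X-Z,X\rangle+\tfrac2B|X|^2 .
\end{aligned}$$
By Lemma A.1 and (A.2), the first line is at most $\frac12|S-K|^2+2|m_0|^2V$. By Lemma A.2, the second is at most $4V+4\lambda^{-1}|S-K|^2$. Since $2/B\le\kappa\le1$ and $|X|^2\le2V+2|Z|^2$, the third is at most $\kappa(V+2|X|^2)\le5V+4\kappa|Z|^2$. Altogether, the drift is at most $aV_t+r_t$, where
$$a=9+2|m_0|^2,\qquad r_t=5\lambda^{-1}|S_t-K_t|^2+4\kappa|Z_t|^2 .$$
Hence $0\le e^{-at}V_t\le V_0+\int_0^tr_s\,\mathrm ds+N_t$ for a continuous local martingale $N$ with $N_0=0$. Taking expectations along a localizing sequence and using Fatou's lemma, we get
$$\mathbb EV_t\le e^{at}\Big(\mathbb EV_0+\int_0^t\mathbb Er_s\,\mathrm ds\Big).\tag{A.5}$$

The right-hand side involves only the centred i.i.d. vectors $\zeta^i=z^i-m$. With $\bar\zeta=\bar z-m$, we have
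$$\mathbb E|\bar\zeta|^2=\frac{\operatorname{Tr}K}B,\qquad \mathbb E|Z|^2\le\operatorname{Tr}K,\qquad S-K=\frac1B\sum_{i=1}^B\big(\zeta^i(\zeta^i)^\top-K\big)-\bar\zeta\bar\zeta^\top .$$
The summands in the last average are centred and independent, so its mean square is at most $B^{-1}\mathbb E|\zeta^1|^4$. Also $\mathbb E|\bar\zeta|^4\le3B^{-2}\mathbb E|\zeta^1|^4$, since at most $3B^2$ terms in the expansion of $|\sum_i\zeta^i|^4$ have nonzero mean. By (A.3), it follows that $\mathbb Er_s\le c/B$. Moreover $X_0=Z_0$, so $\mathbb EV_0=\mathbb E|\bar\zeta_0|^2\le c/B$.

Now (A.5) gives $\mathbb EV_t\le ce^{ct}/B$, and the claim follows from
$$\frac1B\sum_{i=1}^B|y^i-z^i|^2=|X-Z|^2+|\bar y-\bar z|^2\le2V+2|\bar\zeta|^2 .\qquad∎$$

*Proof of Lemma A.1.* Put $H=C-K$, so that
$$2(CX-KZ)=(C+K)(X-Z)+H(X+Z).$$
Here $C+K\succeq0$, the matrix $H$ is symmetric, and the symmetric part of $(X-Z)(X+Z)^\top$ is $C-S$. Therefore
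$$2\langle X-Z,\,CX-KZ\rangle\ge\langle H,\,C-S\rangle\ge|H|^2-|H|\,|S-K| .$$
Likewise, $Cv-Km=C(v-m)+Hm$ and $C\succeq0$ give
$$2\langle v-m,\,Cv-Km\rangle\ge-2|H|\,|m|\,|v-m| .$$
With $b=|S-K|+2|m|\,|v-m|$, the expression in the lemma is thus at most
$$b|H|-|H|^2\le\tfrac14b^2\le\tfrac12|S-K|^2+2|m|^2|v-m|^2 .\qquad∎$$

*Proof of Lemma A.2.* Let $G=(K^{1/2}CK^{1/2})^{1/2}$, and write the polar decompositions
$$K^{1/2}\sigma=GO,\qquad K^{1/2}X=GU,\qquad Z=S^{1/2}Q .$$
By the Cauchy–Schwarz inequality,
$$\langle X,K^{1/2}Q\rangle=\langle G^{1/2}U,G^{1/2}Q\rangle\le\operatorname{Tr}G=\langle\sigma,K^{1/2}O\rangle .$$
Since $|\sigma|=|X|$ and $|K^{1/2}O|=|K^{1/2}Q|$, this implies
$$|\sigma-K^{1/2}O|\le|X-K^{1/2}Q|\le|X-Z|+|R|,\qquad R:=S^{1/2}-K^{1/2}.$$
Finally, $S-K=S^{1/2}R+RK^{1/2}$, so
$$|R|\,|S-K|\ge\langle R,S-K\rangle=\operatorname{Tr}(RS^{1/2}R)+\operatorname{Tr}(RK^{1/2}R)\ge\lambda^{1/2}|R|^2 .$$
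Hence $|R|\le\lambda^{-1/2}|S-K|$. This proves the lemma and completes the proof of Theorem 3.1. ∎
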